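\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}}
\allowdisplaybreaks

\begin{document}

\title{Differential Privacy: the Maximum Information Leakage for Every Range Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Differential privacy limits the influence of one record on a randomized answer, while quantitative information flow measures what the answer reveals about the entire database. Alvim, Andr\'es, Chatzikokolakis, Degano and Palamidessi proved that, for $u$ individuals with $v$ possible values each, $\epsilon$-differential privacy bounds the min-entropy leakage by $B=u\log_2\frac{ve^\epsilon}{v-1+e^\epsilon}$. Their extremal mechanism has $v^u$ outputs.
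In this paper we determine the maximum leakage for every number $r$ of outputs. For fixed $v$ and $\epsilon$, and up to an error exponentially small in $u$, it equals
$\log_2 r+\log_2\big(1-\max_{k\in\mathbb N}\frac{\mu e^{k\epsilon}}{1+\mu e^{2k\epsilon}}\big)$, where $\mu=r\,2^{-B}$.
Next, we show that the maximum Shannon leakage is $B-\log_2u+O(1)$. Finally, we obtain an asymptotically tight bound on utility that depends on the query only through the number of its answers.
\end{abstract}

\section{Introduction}

A statistical database is useful only if its answers disclose something about its contents. Two lines of research propose ways of keeping this disclosure under control, and it is natural to ask what a guarantee of one kind is worth in terms of the other.

\paragraph{Differential privacy.}
Differential privacy \cite{Dwork,DMNS} requires that a change in one record alter the probability of each answer by a factor of at most $e^\epsilon$. The requirement is local, but it can be chained along a sequence of changes. An answer that is likely on one database therefore keeps some probability on all the others, and this limits the number of databases that a mechanism can tell apart.

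\paragraph{Quantitative information flow.}
Here a system is regarded as a channel, and its leakage is the amount by which the output reduces the uncertainty about the input. Min-entropy leakage \cite{Smith} refers to an attacker who has one guess, and Shannon leakage to an attacker who pays for each yes-or-no question.

The main theorem of Alvim et al.\ \cite[Theorem~1]{Alvim} links the two areas. If there are $u$ individuals and $v$ values, then the min-entropy leakage of an $\epsilon$-differentially private mechanism is at most
\[
B=u\log_2\frac{v\,e^\epsilon}{v-1+e^\epsilon}.
\]
Equality holds for a mechanism with $v^u$ outputs, one for each database. Since mechanisms usually have far fewer outputs, those authors also gave a bound in terms of the size $r$ of the range \cite[Proposition~2]{Alvim}, without a matching construction.

\paragraph{Goal of the paper.}
We want to replace $B$ by a bound that is tight for every $r$. We also want to know how much of $B$ can be realized as Shannon leakage. For small $\epsilon$, the mechanism that attains $B$ has Shannon leakage of order $\epsilon^2u$, whereas $B$ is of order $\epsilon u$.

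\paragraph{Contribution.}
Our results are listed below. In asymptotic statements $v$ and $\epsilon$ are fixed and $u$ grows.
\begin{itemize}
\item We give an explicit quantity $B_r<\min(B,\log_2r)$ and prove that it bounds the min-entropy leakage of mechanisms with $r$ outputs, up to an exponentially small error (Theorem~\ref{thm:range}).
\item We prove that $B_r$ is attained for every $r$, again up to an exponentially small error (Proposition~\ref{prop:tight}). In particular, leakage $B-o(1)$ is possible if and only if $r/2^B\to\infty$, and $2^B$ is exponentially smaller than $v^u$. Leakage exactly $B$ requires $v^u$ outputs (Proposition~\ref{prop:strict}).
\item We prove that the maximum Shannon leakage is $B-\log_2u+O(1)$ (Theorem~\ref{thm:shannon} and Proposition~\ref{prop:shannon}).
\item We determine asymptotically the best utility that a query with $r$ equally likely answers can have (Corollary~\ref{cor:utility}).
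\end{itemize}

\paragraph{Plan of the paper.}
Sections~\ref{sec:background} and~\ref{sec:model} fix the definitions and the model. The results on leakage are in Section~\ref{sec:leakage}, and their consequence for utility is in Section~\ref{sec:utility}. Section~\ref{sec:related} reviews earlier results and the origin of the techniques, and Section~\ref{sec:conclusion} lists open questions. All proofs are collected in the appendix.

\section{Background}\label{sec:background}

\subsection{Differential privacy}

We consider randomized functions with finite range, and write $\calk(z|x)$ for the probability that $\calk$ reports $z$ on the database $x$. Two databases are \emph{adjacent}, written $x\sim x'$, if exactly one record distinguishes them.

\begin{definition}[\cite{DMNS}]
$\calk$ provides \emph{$\epsilon$-differential privacy} if $\calk(z|x)\le e^\epsilon\,\calk(z|x')$ for every output $z$ and all $x\sim x'$.
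\end{definition}

Chaining the inequality gives \emph{group privacy}: if two databases differ in $d$ records, the probabilities they assign to any set of outputs are within a factor $e^{d\epsilon}$.

\subsection{Information theory and interpretation in terms of attacks}

Let $X$ and $Z$ be the input and the output of $\calk$. An attacker with one guess finds $X$ with probability $\max_x\Pr[X=x]$ before seeing $Z$, and with probability $\sum_z\max_x\Pr[X=x,Z=z]$ afterwards. The \emph{min-entropy leakage} $I_\infty(X;Z)$ is the binary logarithm of the factor gained. Let
\[
S(\calk)=\sum_z\max_x\calk(z|x).
\]
Then $I_\infty(X;Z)\le\log_2S(\calk)$ for every input distribution, with equality for the uniform one \cite{BCP,Smith}.

The \emph{Shannon leakage} is the mutual information $I(X;Z)=H(X)-H(X|Z)$. By Jensen's inequality,
$I(X;Z)\le\sum_z\Pr[Z=z]\log_2\frac{\max_x\calk(z|x)}{\Pr[Z=z]}\le\log_2S(\calk)$.

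\section{A model of privacy for statistical databases}\label{sec:model}

We use the model of \cite{Alvim}. There are $u\ge1$ individuals and $v\ge2$ values, which we identify with the integers modulo $v$. The set of databases is $\calx=\mathbb Z_v^u$, and $d(x,y)$ is the Hamming distance. A mechanism is a channel matrix with a row for each database and a column for each output. The attacker's side information is an arbitrary distribution on $\calx$, so the records may be correlated.

We assume $\epsilon>0$ and set
\[
\lambda=e^{-\epsilon},\qquad p=\frac1{1+(v-1)\lambda},\qquad q=1-p,\qquad N=(vp)^u=2^B .
\]
The mechanism that attains $B$ is randomized response, $R(z|x)=p^u\lambda^{d(x,z)}$, which alters each record independently with probability $q$. Our error terms involve the following positive constant, which depends only on $v$ and $\epsilon$:
\begin{equation}\label{eq:omega}
\omega=\tfrac14\big((v-1)\,\varphi\,(\sqrt p-\varphi)\big)^2,\qquad\text{where }\ \varphi=\frac{p^{-1/2}-\sqrt{1-\lambda}}{v}.
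\end{equation}

\section{Leakage}\label{sec:leakage}

The size $r$ of the range enters the bound through the ratio $\mu=r/N$. Define
\[
\beta(\mu)=\max_{k=0,1,2,\dots}\ \frac{\mu\,e^{k\epsilon}}{1+\mu\,e^{2k\epsilon}},
\qquad
B_r=\log_2r+\log_2\big(1-\beta(r/N)\big).
\]

\begin{theorem}\label{thm:range}
Let $\calk$ provide $\epsilon$-differential privacy and have at most $r$ outputs. Then, for every input distribution,
\[
I_\infty(X;Z)\le B_r+15\,e^{-\omega u}.
\]
\end{theorem}

Comparing consecutive terms shows that the maximum in $\beta(\mu)$ is reached at the least $k\ge0$ with $\mu e^{2k\epsilon}\ge\lambda$. There are thus two regimes. For $\mu\ge\lambda$ we have $\beta(\mu)=\mu/(1+\mu)$, that is,
\[
2^{-B_r}=\frac1r+2^{-B}.
\]
For $\mu<\lambda$, the value $\beta(\mu)$ lies between $\sqrt\mu/(2\cosh(\epsilon/2))$ and $\sqrt\mu/2$.

The formula has a simple explanation. Call \emph{centre} of a column a row where the column is maximal, and suppose that every maximum equals $1-\beta$. By group privacy applied to the complementary event, a column is still at least $1-t\beta$ at distance $k$ from its centre, where $t=e^{k\epsilon}$. At a larger distance $d$ it is therefore at least $(t-t^2\beta)\lambda^d$. We show that, however the centres are placed, these tails add up to essentially at least $\mu(t-t^2\beta)$ at an average centre. Only a probability $\beta$ is left for them there, and solving $\mu(t-t^2\beta)\le\beta$ gives the $k$-th term.

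The next result shows that there is no other obstruction.

\begin{proposition}\label{prop:tight}
For every $v$ and $\epsilon$ there are $c_1,c_2>0$ with the following property. For all $u$ and $r$, some $\epsilon$-differentially private $\calk$ with at most $r$ outputs satisfies $I_\infty(X;Z)\ge B_r-c_1e^{-c_2u}$ for the uniform input distribution.
\end{proposition}

The centres in this construction form a random code. The difficulty is that each row must sum to $1$ while the columns already vary at the maximum rate allowed, so dividing by the row sums would violate privacy. Instead we raise each column slightly around the centres of the other columns.

\begin{example}
Let $v=2$ and $\epsilon=\ln2$, so that $N=(4/3)^u$ and $\omega=1/192$. The table gives the limit of the largest $S(\calk)/N$ as $u\to\infty$ with $r/N\to\mu$.
\[
\begin{array}{|l||c|c|c|c|c|}\hline
\ \mu&\ 1/16\ &\ 1/4\ &\ 1/2\ &1&4\\ \hline\hline
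\ \text{better of the two upper bounds of \cite{Alvim}}\ &1/16&1/4&1/2&1&1\\ \hline
\ \text{true value}&\ 7/128\ &\ 3/16\ &1/3&\ 1/2\ &\ 4/5\ \\ \hline
\end{array}
\]
\end{example}

In general, for $r=\Theta(N)$ the two bounds of \cite{Alvim} together give $\min(B,\log_2r)-o(1)$.\footnote{The second bound is $\log_2r-\log_2\big(1+((v-1+e^\epsilon)^\ell-e^{\epsilon\ell})e^{-\epsilon u}\big)$ with $\ell=\lfloor\log_vr\rfloor$. Put $y=\ln(1/p)$, so that $v-1+e^\epsilon=e^{\epsilon+y}>v$. For $r=\Theta(N)$ the logarithm of $(v-1+e^\epsilon)^\ell e^{-\epsilon u}$ is $uy(1-(\epsilon+y)/\ln v)+O(1)$, which tends to $-\infty$.}
The value $B_r$ is lower than $\min(B,\log_2r)$ by up to one bit, the largest gap occurring at $r=N$. By Proposition~\ref{prop:tight}, only exponentially small improvements remain possible.

The same method gives a bound without an error term.

\begin{proposition}\label{prop:strict}
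Let $\calk$ provide $\epsilon$-differential privacy and have at most $r\le v^u$ outputs. Then, for every input distribution,
\[
I_\infty(X;Z)\le-\log_2\Big(2^{-B}+(1-e^{-\epsilon})^u\Big(\frac1r-\frac1{v^u}\Big)\Big).
\]
\end{proposition}

Merging columns with a common centre preserves privacy and $S(\calk)$, and leaves at most $v^u$ columns. Hence the case $r=v^u$ is the main theorem of \cite{Alvim}, which we shall use in the form $S(\calk)\le N$. For every smaller $r$ the bound is strictly below $B$.

\subsection{Measuring the leakage with Shannon entropy}

The inequality $S(\calk)\le N$ implies $I(X;Z)\le B$. This bound can be lowered by a term that grows with the number of individuals.

\begin{theorem}\label{thm:shannon}
Let $\calk$ provide $\epsilon$-differential privacy. Then, for every input distribution,
\[
I(X;Z)\le B-\log_2(\omega u)+9 .
\]
\end{theorem}

Both the linear and the logarithmic term are tight.

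\begin{proposition}\label{prop:shannon}
For every $v$ and $\epsilon$ there is a constant $c_3$ such that, for every $u$, some $\epsilon$-differentially private $\calk$ and some input distribution satisfy $I(X;Z)\ge B-\log_2u-c_3$.
\end{proposition}

Thus $\log_2\frac{ve^\epsilon}{v-1+e^\epsilon}$ is also the limit of the maximum Shannon leakage per individual. The logarithmic term reflects a compromise: a code of $\mu N$ databases carries $\log_2(1/\mu)$ bits less than $B$, and with probability at least of order $\mu$ the output points to a distant database, which costs $\Theta(u)$ bits. The mechanism of Proposition~\ref{prop:tight} errs with the larger probability $\Theta(\sqrt\mu)$. To reach the optimum we use nested codes, and let the mechanism name a small cluster of codewords when it fails to name a single one.

\section{Utility}\label{sec:utility}

Let $f$ be a query with $r\le v^u$ possible answers, and let $Y=f(X)$. As in \cite{Alvim} we take the binary gain function, so that the utility $\calu(Y,Z)=\sum_z\max_y\Pr[Y=y,Z=z]$ is the probability of recovering the true answer. The utility bound of \cite{Alvim} concerns oblivious mechanisms, whose output depends on $X$ only through $Y$, and requires a symmetric graph of answers. The following bound needs neither assumption.

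\begin{corollary}\label{cor:utility}
If $Y$ is uniform on $r$ answers and $\calk$ provides $\epsilon$-differential privacy, then
\[
\calu(Y,Z)\le\big(1-\beta(r/N)\big)\big(1+10e^{-\omega u}\big).
\]
Conversely, for every $r\le v^u$ there are a query, an input distribution and a mechanism satisfying these hypotheses with $\calu(Y,Z)\ge(1-\beta(r/N))(1-c_1e^{-c_2u})$.
\end{corollary}

The best utility over all queries therefore tends to $1$ if $r/N\to0$, to $1/2$ if $r/N\to1$, and to $0$ if $r/N\to\infty$. The mechanism in the converse need not be oblivious, and a particular query may have a much lower optimal utility.

\section{Related work}\label{sec:related}

The closest work is that of Alvim et al.\ \cite{Alvim}, from which we take the model, the bound $B$ and the question of the restricted range. Barthe and K\"opf \cite{BK} independently studied the leakage about the whole database for binary records. The symmetrization argument of \cite{Alvim} was extended to other adjacency graphs in \cite{AlvimICALP,AlvimJCS}. The quantity $\log S(\calk)$ is also known as maximal leakage \cite{IWK}. Liu et al.\ \cite{Liu} recently bounded it for private algorithms that are invariant under permutations of the records, an assumption we do not make. We are not aware of an earlier determination of the maximum leakage as a function of $r$.

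McGregor et al.\ \cite{MMPRTV} proved that the Shannon leakage is $O(\epsilon u)$ for all input distributions, and $O(\epsilon^2u)$ for independent uniform bits. De \cite{De} used databases drawn from a code to show that approximate differential privacy admits no comparable bound. Cuff and Yu \cite{CY} studied the information about one record given all the others. These results, surveyed in \cite{UO}, do not identify the optimal coefficient of $u$ for pure differential privacy, nor the second-order term.

Our upper bounds refine the packing argument of Hardt and Talwar \cite{HT}. We control the interaction between centres by a positive definite minorant. This is Delsarte's method \cite{Delsarte}, in the form used for the energy of codes by Cohn and Zhao \cite{CZ}. Lemma~\ref{lem:minorant}(2) is a Hamming-space counterpart of a theorem of Cohn and de Courcy-Ireland \cite{CdCI}, who showed that random lattices asymptotically minimize the energy for Gaussians that are not too steep.

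The extremal profile of a single private probability, first flat and then geometric, is known from work on binary mechanisms and partition selection \cite{DVGM,TESDM}. Our construction has to realize it for exponentially many outputs at once. The uniform concentration of sums over a random code is a soft-covering argument, as in \cite{Cuff}.

\section{Conclusion and future work}\label{sec:conclusion}

We have determined the maximum min-entropy leakage of a differentially private mechanism for every size of its range, up to an exponentially small error, and the maximum Shannon leakage up to an additive constant.

Our constructions rely on random codes, and their constants depend on $v$ and $\epsilon$. We leave open whether efficient mechanisms can reach the same values, and what happens when $\epsilon$ decreases with $u$.

\newpage
\section*{Appendix}

\subsection*{Notation}

We write $|x|=d(x,0)$, $d(x,C)=\min_{c\in C}d(x,c)$ and $y^+=\max(y,0)$. The bracket $[\,\cdot\,]$ is $1$ if its argument is true and $0$ otherwise. Implied constants, and the meaning of ``large'', depend only on $v$ and $\epsilon$. A quantity is \emph{negligible} if it is $O(e^{-cu})$ for such a constant $c>0$.

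A function $f:\calx\to[0,\infty)$ is \emph{smooth} if $f(x)\le e^\epsilon f(x')$ whenever $x\sim x'$. Sums, positive multiples, maxima and minima of smooth functions are smooth. A channel provides $\epsilon$-differential privacy exactly when its columns are smooth.

We use two standard tail bounds.
\begin{itemize}
\item (Hoeffding) A sum of $n$ independent variables in $[0,1]$ exceeds its mean by $s$ or more with probability at most $e^{-2s^2/n}$, and likewise for the lower tail.
\item (Bernstein) A sum of independent variables in $[0,\kappa]$, where $\kappa\le1$, whose mean is at most $1$ deviates from that mean by more than $\kappa^{1/3}$ with probability at most $2\exp(-\kappa^{-1/3}/3)$.
\end{itemize}

\subsection*{Proofs}

\subsubsection*{Upper bounds on min-entropy leakage.}

An \emph{$(\eta,\nu)$-minorant}, where $\nu>0$, is a function $h$ on $\calx$ such that $0\le h(x)\le\min(\eta,\lambda^{|x|})$ and
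\begin{equation}\label{eq:pd}
\sum_{x,y}w_xw_y\,h(x-y)\ge\nu\Big(\sum_xw_x\Big)^2\qquad\text{for all }w\in\mathbb R^{\calx}.
\end{equation}
The first lemma constructs two minorants, and the second turns a minorant into a bound on leakage.

\begin{lemma}\label{lem:minorant}
There exist $(\eta,\nu)$-minorants with
\begin{enumerate}
\item $\eta=1-\theta$ and $\nu=1/N-\theta v^{-u}$, where $\theta=(1-\lambda)^u$;
\item $\eta=e^{-2\omega u}$ and $\nu=(1-\eta)^2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ and $J$ be the identity and the all-ones matrix of order $v$. The matrix $(\lambda^{d(x,y)})$ is the $u$-th tensor power of $(1-\lambda)I+\lambda J$, whose eigenvalues are $1/p$, on the constant vectors, and $1-\lambda$.

(1) Take $h(x)=\lambda^{|x|}-\theta\,[x=0]$. We have $h\le1-\theta$ because $\lambda\le1-\theta$. The matrix $(h(x-y))$ is positive semidefinite and has eigenvalue $p^{-u}-\theta$ on the constant vectors. This gives (\ref{eq:pd}) with $\nu=(p^{-u}-\theta)v^{-u}$.

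(2) With $\varphi$ as in (\ref{eq:omega}), the matrix $\sqrt{1-\lambda}\,I+\varphi J$ is a square root of $(1-\lambda)I+\lambda J$. Put $\varphi_0=\varphi+\sqrt{1-\lambda}$ and $\Phi(x)=\varphi_0^{u-|x|}\varphi^{|x|}$. Then
\[
\sum_y\Phi(y)\Phi(y+x)=\lambda^{|x|},\qquad\sum_y\Phi(y)=p^{-u/2}.
\]
Under the probability distributions $p^{u/2}\Phi$ and $\Phi^2$, the weight $|y|$ is binomial with parameter $q_1=(v-1)\varphi\sqrt p$ and $q_2=(v-1)\varphi^2$, respectively. Since $0<\varphi<\varphi_0$ we have $q_2<q_1$, and $\omega=(q_1-q_2)^2/4$. Let $\Phi'(y)=\Phi(y)\,[\,|y|\ge(q_1+q_2)u/2\,]$. By Hoeffding's inequality,
\[
\sum_y\Phi'(y)\ge(1-\eta)p^{-u/2},\qquad\sum_y\Phi'(y)^2\le\eta .
\]
Take $h(x)=\sum_y\Phi'(y)\Phi'(y+x)$. Then $0\le h(x)\le\lambda^{|x|}$, and $h\le\eta$ by Cauchy--Schwarz. By Cauchy--Schwarz again, the left side of (\ref{eq:pd}) is
\[
\sum_y\Big(\sum_xw_x\Phi'(y+x)\Big)^2\ge v^{-u}\Big(\sum_xw_x\Big)^2\Big(\sum_y\Phi'(y)\Big)^2\ge\nu\Big(\sum_xw_x\Big)^2 .
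\]
\qed
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose that an $(\eta,\nu)$-minorant exists. Let $t=e^{k\epsilon}$, where $k\ge0$ is an integer and $\eta t^2\le1$, and let $\mu'=r\nu-\eta$. Then every $\epsilon$-differentially private $\calk$ with at most $r$ outputs satisfies
\[
\frac{S(\calk)}r\le1-\frac{\mu't}{1+\mu't^2}.
\]
\end{lemma}

\begin{proof}
Note that $1+\mu't^2\ge r\nu t^2>0$. Add zero columns until there are exactly $r$. For each column $z$ choose a centre $c_z$, and put
\[
b_z=1-\calk(z|c_z),\qquad w_z=(t-t^2b_z)^+,\qquad W=\sum_zw_z .
\]
If $d(x,c_z)\le k$, group privacy gives $1-\calk(z|x)\le tb_z$, so $\calk(z|x)\ge w_z\lambda^k$. If $x$ is farther away, apply this to the point at distance $k$ from $c_z$ on a shortest path to $x$, and use group privacy for the rest of the path. Since $\eta\le t^{-2}\le\lambda^k$, in both cases
\[
\calk(z|x)\ge w_z\lambda^{\max(k,\,d(x,c_z))}\ge w_z\,h(x-c_z).
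\]
The row $c_z$ sums to $1$, so $b_z\ge\sum_{z'\ne z}w_{z'}h(c_z-c_{z'})$. Multiply by $w_z$ and sum over $z$. Using (\ref{eq:pd}), with the weights of equal centres added together, and $h(0)\le\eta$, we get
\[
\sum_zw_zb_z\ge\nu W^2-\eta\sum_zw_z^2 .
\]
Now $t^2w_zb_z=tw_z-w_z^2$ and $\sum_zw_z^2\ge W^2/r$. Hence
\[
tW\ge\nu t^2W^2+(1-\eta t^2)\sum_zw_z^2\ge(1+\mu't^2)\frac{W^2}r,
\]
and $W/r\le t/(1+\mu't^2)$. Finally $t^2b_z\ge t-w_z$, so
\[
1-\frac{S(\calk)}r=\frac1r\sum_zb_z\ge\frac{t-W/r}{t^2}\ge\frac{\mu't}{1+\mu't^2}.
\]
\qed
\end{proof}

We restate the results on min-entropy leakage in terms of $S(\calk)$.

\restate{Proposition~\ref{prop:strict}}{An $\epsilon$-differentially private $\calk$ with at most $r\le v^u$ outputs has $1/S(\calk)\ge1/N+(1-\lambda)^u(1/r-v^{-u})$.}

\begin{proof}
Lemma~\ref{lem:upper} with $t=1$ and the first minorant gives $S(\calk)\le r/(\theta+r\nu)$. \qed
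\end{proof}

Since $\log_2(1+10y)\le15y$ for $y\ge0$, it suffices to prove the main theorem in the following form.

\restate{Theorem~\ref{thm:range}}{An $\epsilon$-differentially private $\calk$ with at most $r$ outputs has $S(\calk)\le r(1-\beta(r/N))(1+10e^{-\omega u})$.}

\begin{proof}
Write $\mu=r/N$ and $\beta=\beta(\mu)$. We use the second minorant, for which $\sqrt\eta=e^{-\omega u}$ and $\mu'=(1-\eta)^2\mu-\eta$.

Suppose first that $\mu\ge\lambda$, so that $1-\beta=1/(1+\mu)$. If $\eta>1/2$, then $S(\calk)\le\min(r,N)\le2r(1-\beta)$ is enough. If $\eta\le1/2$, Lemma~\ref{lem:upper} with $t=1$ gives
\[
\frac{S(\calk)}r\le\frac1{1+\mu'}\le\frac{1-\beta}{(1-\eta)^2}\le(1-\beta)(1+6\eta).
\]

Suppose now that $\mu<\lambda$. Then $\beta\le1/2$, so it is enough to show $S(\calk)/r\le1-\beta+5\sqrt\eta$. Let $t=e^{k\epsilon}$ attain the maximum in $\beta(\mu)$. If $\eta t^2>1/2$, then $\beta\le1/t\le\sqrt{2\eta}$, and the claim follows from $S(\calk)\le r$. Otherwise $1+\mu't^2\ge1/2$ and $0\le\mu-\mu'\le3\eta$, so
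\[
\beta-\frac{\mu't}{1+\mu't^2}=\frac{t(\mu-\mu')}{(1+\mu t^2)(1+\mu't^2)}\le6\eta t\le5\sqrt\eta ,
\]
and Lemma~\ref{lem:upper} completes the proof. \qed
\end{proof}

\subsubsection*{Tightness for min-entropy leakage.}

We begin with two tools that serve in both constructions. A function $F:\calx\to\mathbb R$ is \emph{$\tau$-admissible}, where $\tau\ge0$, if
\[
1-F(x)\le e^\epsilon\big(1-F(x')\big)+\tau\qquad\text{whenever }x\sim x'.
\]

\begin{lemma}\label{lem:repair}
Let $(f_z)$ be a finite family of smooth functions whose sum $F$ is $\tau$-admissible, and let $\tau'=\tau/(e^\epsilon-1)$. Then $\calk(z|x)=f_z(x)/(1+\tau')$ and $\calk(\bot|x)=1-F(x)/(1+\tau')$ define an $\epsilon$-differentially private channel.
\end{lemma}

\begin{proof}
The function $g=1+\tau'-F$ satisfies $g(x)\le e^\epsilon g(x')$ for all $x\sim x'$. Applying this twice gives $g\le e^{2\epsilon}g$, so $g\ge0$. Hence the column $\bot$ is smooth. \qed
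\end{proof}

Fix $\gamma\in(0,q/5]$ so small that, for every $m$, a Hamming ball of radius $24\gamma m$ in $\mathbb Z_v^m$ has at most $p^{-m/3}$ points. This is possible by the entropy bound on the volume of a ball. Given $z_1,\dots,z_r\in\mathbb Z_v^m$, call an index $i$ \emph{isolated} if $d(z_i,z_j)>24\gamma m$ for all $j\ne i$.

\begin{lemma}\label{lem:isolated}
Let $z_1,\dots,z_r$ be independent and uniform in $\mathbb Z_v^m$, with $r\le(vp)^mp^{-m/3}$. With probability at least $1/2$, at least $(1-2p^{m/3})r$ indices are isolated.
\end{lemma}

\begin{proof}
An index fails to be isolated with probability at most $rp^{-m/3}v^{-m}\le p^{m/3}$. Apply Markov's inequality. \qed
\end{proof}

Next we describe the mechanism around one centre. Given $\mu>0$, let $k\ge0$ be the least integer with $\mu e^{2k\epsilon}\ge\lambda$, and set
\[
t=e^{k\epsilon},\qquad w=\frac t{1+\mu t^2},\qquad\beta=\beta(\mu)=\mu w,\qquad\Gamma=\beta^{-(1+e^\epsilon)} .
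\]
Note that $w\le t\le1/\beta\le\Gamma$. The intended value of a column at distance $j$ from its centre is
\[
\psi(j)=\begin{cases}1-\beta e^{j\epsilon}&\text{if }j\le k,\\ w\lambda^j&\text{if }j\ge k.\end{cases}
\]
Both expressions equal $1/(1+\mu t^2)$ at $j=k$, and $\psi$ is decreasing.

The function $x\mapsto\psi(d(x,c))$ is smooth. To see this we only have to check $\psi(j+1)\ge\lambda\psi(j)$ for $j<k$, which is equivalent to $\beta e^{j\epsilon}\le\lambda/(1+\lambda)$. If $k\ge1$, its minimality gives $\mu t^2<e^\epsilon$, and so $\beta e^{(k-1)\epsilon}=\lambda\mu t^2/(1+\mu t^2)\le\lambda/(1+\lambda)$.

The other columns must make up the remaining probability $1-\psi(j)$. The next lemma provides the factor $P_{c,z}$ by which the column with centre $z$ is raised around $c$. The part $D(j)$ that is still missing will be absorbed by Lemma~\ref{lem:repair}.

\begin{lemma}\label{lem:local}
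Let $n$ be a positive integer with $\Gamma\le\lambda^{-n/2}$. There are functions $P_{c,z}:\calx\to[1,\Gamma]$, for $c,z\in\calx$, and numbers $D(j)\ge0$ such that:
\begin{enumerate}
\item $x\mapsto\lambda^{d(x,z)}P_{c,z}(x)$ is smooth;
\item $P_{c,z}(x)=1$ whenever $d(x,c)+d(c,z)-d(x,z)\ge6n$;
\item $\beta\sum_zR(z|x)P_{c,z}(x)=1-\psi(j)-D(j)$, where $j=d(x,c)$;
\item $D(j)\le D(j+1)\le e^\epsilon D(j)+(1+e^{2\epsilon})\lambda^{n/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Growth rates.} Let $G=1-\psi$, and define $s_1,s_2,\dots$ by
\[
G(j+1)/G(j)=1+s_{j+1}(e^\epsilon-1).
\]
Then $s_{j+1}=1$ for $j<k$, and $s_{j+1}=\lambda\psi(j)/G(j)$ for $j\ge k$. In particular $s_{k+1}=\lambda/(\mu t^2)\le1$. Therefore
\begin{equation}\label{eq:s}
1\ge s_1\ge s_2\ge\dots\ge0,\qquad s_{j+1}\le t\lambda^j .
\end{equation}

\emph{An exact correction.} Fix $c$ and $z$. Given $x$, list in increasing order the $j=d(x,c)$ coordinates in which $x$ differs from $c$. If $i$ is the $l$-th of them, put $\xi_l=e^\epsilon$ when $z_i=x_i$, $\xi_l=\lambda$ when $z_i=c_i$, and $\xi_l=1$ otherwise. Then $\lambda^{d(x,z)}=\lambda^{d(c,z)}\prod_l\xi_l$. With $m_l(\xi)=(1-s_l)\xi+s_le^\epsilon$, define
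\[
L(x)=\lambda^{d(c,z)}\prod_{l=1}^jm_l(\xi_l),\qquad
Q(x)=\frac{L(x)}{\lambda^{d(x,z)}}=\prod_{l=1}^j\Big(1+s_l\Big(\frac{e^\epsilon}{\xi_l}-1\Big)\Big).
\]
Bernoulli's inequality gives $1+s(e^{2\epsilon}-1)\le(1+s(e^\epsilon-1))^{1+e^\epsilon}$. As $G(0)=\beta$, it follows that $1\le Q\le(G(j)/\beta)^{1+e^\epsilon}\le\Gamma$.

We claim that $L$ is smooth. Let $x$ and $x'$ differ in coordinate $i$ only. If neither $x_i$ nor $x'_i$ equals $c_i$, the two lists of coordinates coincide. At most one factor changes, between $m_l(1)\in[1,e^\epsilon]$ and $m_l(e^\epsilon)=e^\epsilon$, so the ratio is as required. Otherwise, say $x_i=c_i$. The list of $x'$ then has one extra entry, at some position $a$ and with some value $\xi$, and the later entries move up by one position. Thus
\[
\frac{L(x')}{L(x)}=m_a(\xi)\prod_{l=a}^j\frac{m_{l+1}(\xi_l)}{m_l(\xi_l)} .
\]
Each quotient equals $(1+s_{l+1}y)/(1+s_ly)$ with $y=e^\epsilon/\xi_l-1\ge0$. By (\ref{eq:s}) it is at most $1$, and it is smallest when $\xi_l=\lambda$. So the ratio is at most $m_a(\xi)\le e^\epsilon$. Replacing $\xi$ and all the $\xi_l$ by $\lambda$ makes the product telescope, so the ratio is at least $m_{j+1}(\lambda)\ge\lambda$. This proves the claim.

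If $z$ is drawn from $R(\cdot|x)$, the $\xi_l$ are independent and equal $e^\epsilon,\lambda,1$ with probabilities $p,\ p\lambda,\ (v-2)p\lambda$. Hence $\Ex(1/\xi_l)=1$, and
\begin{equation}\label{eq:meanQ}
\Ex\,Q=\prod_{l=1}^j\big(1+s_l(e^\epsilon-1)\big)=G(j)/\beta .
\end{equation}

\emph{Truncation.} Let $T(x)$ be the number of $l$ with $\xi_l\ne\lambda$, that is, of coordinates with $x_i\ne c_i$ and $z_i\ne c_i$. The function $\lambda^{d(x,z)+T(x)}$ is smooth, because a coordinate contributes $0$ or $1$ to the exponent if $z_i=c_i$, and $1$ or $2$ otherwise. Let $\alpha_{2n},\dots,\alpha_{3n}$ be the weights with sum $1$ and $\alpha_{a+1}=e^\epsilon\alpha_a$. Define
\[
P_{c,z}(x)=\sum_{a=2n}^{3n}\alpha_a\min\Big(Q(x),\ \max\big(1,\lambda^{T(x)-a}\big)\Big).
\]
This lies in $[1,\Gamma]$. After multiplication by $\lambda^{d(x,z)}$ it is built from the smooth functions $L$, $\lambda^{d(x,z)}$ and $\lambda^{d(x,z)+T(x)}$, which proves item~1.

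Of the $j$ listed coordinates, $j-T$ contribute $1$ to $d(x,z)-d(c,z)$, and the others contribute at least $-1$. So $2T\ge j+d(c,z)-d(x,z)$. Since $P_{c,z}(x)=1$ when $T\ge3n$, item~2 follows.

We have $Q-P_{c,z}=\Psi(Q,T)$, where
\[
\Psi(Q,T)=\sum_{a=2n}^{3n}\alpha_a\big(Q-\max(1,\lambda^{T-a})\big)^+ .
\]
Take an infinite independent sequence $\xi_1,\xi_2,\dots$ with the distribution above, let $Q_j,T_j$ be computed from its first $j$ terms, and put $D(j)=\beta\,\Ex\,\Psi(Q_j,T_j)$. Item~3 follows from (\ref{eq:meanQ}).

Both $Q_j$ and $T_j$ are nondecreasing in $j$, and $\Psi$ is nondecreasing in both arguments, so $D(j)\le D(j+1)$. If $j<n$ then $D(j+1)=0$, because $T\le n$ implies $\lambda^{T-a}\ge\lambda^{-n}\ge Q$. Let $j\ge n$. Shifting the index of summation and using $\alpha_{2n}\le\lambda^n$, we get
\[
\Psi(Q,T+1)\le e^\epsilon\Psi(Q,T)+\Gamma\lambda^n .
\]
Moreover $\Psi$ is $1$-Lipschitz in $Q$, we have $T_{j+1}\le T_j+1$, and $Q_{j+1}-Q_j\le\Gamma e^{2\epsilon}t\lambda^n$ by (\ref{eq:s}). Since $\beta\le\beta t\le1$, we conclude that $D(j+1)\le e^\epsilon D(j)+(1+e^{2\epsilon})\Gamma\lambda^n$, which gives item~4. \qed
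\end{proof}

\restate{Proposition~\ref{prop:tight}}{For all $u$ and $r$ there is an $\epsilon$-differentially private $\calk$ with at most $r$ outputs and $\log_2S(\calk)\ge B_r-c_1e^{-c_2u}$.}

\begin{proof}
Since $B_r\le B$, bounded values of $u$ are covered by enlarging $c_1$. Let $u$ be large, $n=\lfloor\gamma u\rfloor$ and $\kappa=\lambda^n$.

Assume first that $\mu=r/N$ lies in $[e^{-\delta u},e^{\delta u}]$, where $\delta>0$ is a small constant. Then $\beta\ge\mu/(1+\mu)\ge e^{-\delta u}/2$. We choose $\delta$ so that $e^\delta\le p^{-1/3}$ and, for large $u$,
\begin{equation}\label{eq:Gamma}
\Gamma\le\min\big(\lambda^{-n/2},\,e^{9n^2/u}\big).
\end{equation}

\emph{The code.} Call $z$ \emph{typical} for a pair $(x,c)\in\calx^2$ if $|d(x,z)-qu|\le3n$ and $d(c,z)\ge qu-3n$. Under $R(\cdot|x)$ the coordinates of $z$ are independent. Each differs from $x_i$ with probability $q$, and from $c_i$ with probability at least $q$. So $z$ is atypical with probability at most $3e^{-18n^2/u}$. Define
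\begin{align*}
U_{x,c}(z)&=w\lambda^{d(x,z)}P_{c,z}(x)\ [z\text{ is typical}],\\
V_{x,c}(z)&=\min\big(\kappa,\,w\Gamma\lambda^{d(x,z)}\big)\ [z\text{ is atypical}].
\end{align*}
Both take values in $[0,\kappa]$; for the first, $w\Gamma\lambda^{qu-3n}\le\lambda^{-n}\lambda^{2n}$. Let $z_1,\dots,z_r$ be independent and uniform in $\calx$. Observe that $rv^{-u}w\lambda^{d(x,z)}=\beta R(z|x)$. By Lemma~\ref{lem:local}(3) and (\ref{eq:Gamma}), the mean of $\sum_iU_{x,c}(z_i)$ is at most $1$ and is within $3e^{-9n^2/u}$ of $1-\psi(j)-D(j)$, where $j=d(x,c)$. The mean of $\sum_iV_{x,c}(z_i)$ is at most $3e^{-9n^2/u}$.

Bernstein's inequality gives a doubly exponentially small failure probability for each of these $2v^{2u}$ sums. Together with Lemma~\ref{lem:isolated}, this lets us fix $z_1,\dots,z_r$ so that every sum is within $\kappa^{1/3}$ of its mean, and the set $C=\{z_i:i\text{ is isolated}\}$ has at least $(1-2p^{u/3})r$ points.

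\emph{The columns.} For $z\in\calx$ let $C_z=\{c\in C:d(c,z)\ge qu-3n\}$ and
\[
g_z(x)=\min\Big(\kappa,\ w\lambda^{d(x,z)}\max_{c\in C_z}P_{c,z}(x)\Big),
\]
where an empty maximum is $1$. Put $f_i(x)=\max\big(g_{z_i}(x),\psi(d(x,z_i))\big)$ if $i$ is isolated, and $f_i=g_{z_i}$ otherwise. These functions are smooth, by Lemma~\ref{lem:local}(1).

\emph{The row sums.} Fix $x$, let $c$ be a nearest point of $C$, and let $j=d(x,C)$. Every other $c'\in C$ has $d(x,c')>12n$. Suppose that $z$ is typical for $(x,c)$. Then $c\in C_z$, and every other $c'\in C_z$ satisfies
\[
d(x,c')+d(c',z)-d(x,z)\ge12n+(qu-3n)-(qu+3n)=6n .
\]
Hence $P_{c',z}(x)=1$ by Lemma~\ref{lem:local}(2), and $g_z(x)=U_{x,c}(z)$. If $z$ is atypical, then $0\le g_z(x)\le V_{x,c}(z)$. It follows that $\sum_ig_{z_i}(x)$ differs negligibly from $1-\psi(j)-D(j)$.

If $i$ is isolated and $z_i\ne c$, then $d(x,z_i)>12n\ge k$. So $\psi(d(x,z_i))=w\lambda^{d(x,z_i)}\le\kappa$, and $f_i(x)=g_{z_i}(x)$. If $z_i=c$, then $f_i(x)-g_{z_i}(x)$ is within $\kappa$ of $\psi(j)$. Therefore $F=\sum_if_i$ differs negligibly from $1-D(d(x,C))$, uniformly in $x$.

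The distance $d(x,C)$ changes by at most $1$ between adjacent databases. By Lemma~\ref{lem:local}(4), $F$ is $\tau$-admissible with $\tau$ negligible. Apply Lemma~\ref{lem:repair} and merge the column $\bot$ into any other column. The resulting $\calk$ has $r$ outputs. Since $f_i(z_i)\ge\psi(0)=1-\beta$ for isolated $i$,
\[
S(\calk)\ge r(1-\beta)\,\frac{1-2p^{u/3}}{1+\tau'},
\]
as required.

\emph{The remaining values of $r$.} If $\mu>e^{\delta u}$, use the mechanism with $r_1=\lfloor Ne^{\delta u}\rfloor$ outputs. The loss $B_r-B_{r_1}\le B-B_{r_1}=\log_2(1+N/r_1)$ is negligible. If $\mu<e^{-\delta u}$, take the mechanism $\calk_0$ with $r_0=\lceil Ne^{-\delta u}\rceil\le2Ne^{-\delta u}$ outputs. As $\beta(r_0/N)\le\sqrt{r_0/N}/2$, the quantity $1-S(\calk_0)/r_0$ is negligible. Keep the $r$ columns with the largest maxima and merge the rest into one of them. Then $S(\calk)\ge rS(\calk_0)/r_0$, which suffices because $B_r\le\log_2r$. \qed
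\end{proof}

\subsubsection*{Shannon leakage.}

Within the following proofs, information is measured in nats.

\restate{Theorem~\ref{thm:shannon}}{The Shannon leakage of an $\epsilon$-differentially private $\calk$ is at most $B-\log_2(\omega u)+9$ bits.}

\begin{proof}
Discard the zero columns; by group privacy, all remaining entries are positive. Let $\pi$ be an input distribution that maximizes the mutual information, $\Lambda$ the maximum, and $Q$ the output distribution. It suffices to prove $e^\Lambda\le400N/(\omega u)$. This is clear if $\omega u\le1$, since $\Lambda\le\ln N$, and also if $\Lambda\le\ln N-\omega u/2$. Assume that neither holds. The second minorant $h$ of Lemma~\ref{lem:minorant} then has $\nu\ge1/(2N)$.

Let $\Ex_x$ denote expectation over $z$ drawn from $\calk(\cdot|x)$, and let $\Delta=\ln(\calk(z|x)/Q(z))-\Lambda$. The optimality conditions for capacity \cite[Theorem~4.5.1]{Gallager} state that $\Ex_x\Delta=0$ whenever $\pi(x)>0$.

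Put $a_z=\max_x\calk(z|x)$. Call $z$ \emph{far} from $x$ if $\calk(z|x)<e^{-\omega u}a_z$, and let $b_x$ be the probability that the output on $x$ is far from $x$. With $\pi(x|z)$ the posterior distribution, define
\[
n_x=\omega u\,b_x/2,\qquad w_x=\sum_z\pi(x|z)\calk(z|x)=\pi(x)\,e^\Lambda\,\Ex_xe^\Delta .
\]

\emph{A lower bound on $w_x$.} Let $\rho_x=\Ex_x\big(\ln\frac{a_z}{NQ(z)}\big)^+$. Then $\sum_x\pi(x)\rho_x\le\sum_za_z/N\le1$. Hence the set $A=\{x:\pi(x)>0,\ \rho_x\le2\}$ has $\pi(A)\ge1/2$. If $z$ is far from $x$, then
\[
\Delta\le\ln\frac{a_z}{NQ(z)}+\ln N-\omega u-\Lambda\le\ln\frac{a_z}{NQ(z)}-\frac{\omega u}2 .
\]
For $x\in A$ the far outputs thus contribute at most $2-n_x$ to $\Ex_x\Delta=0$, and so $\Ex_x\Delta^+\ge n_x-2$. Using Jensen's inequality twice,
$e^{n_x-2}\le\Ex_xe^{\Delta^+}\le1+\Ex_xe^\Delta\le2\,\Ex_xe^\Delta$. Therefore
\begin{equation}\label{eq:wlow}
\pi(x)\le2e^{2-n_x-\Lambda}\,w_x\qquad(x\in A).
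\end{equation}

\emph{An upper bound on the total weight.} By group privacy and the bounds on $h$, we have $\calk(z|x)h(y-x)\le\min(\calk(z|y),\eta a_z)$ for all $x,y,z$. Average over $x$ with the weights $\pi(x|z)$, and sum over $z$. Treating separately the outputs far from $y$, we get
\[
\sum_xw_xh(y-x)\le b_y+\eta e^{\omega u}=b_y+e^{-\omega u}\le\frac{2n_y+1}{\omega u}.
\]
For $l=0,1,\dots$ let $A_l=\{x\in A:l\le n_x<l+1\}$ and $W_l=\sum_{x\in A_l}w_x$. By (\ref{eq:pd}),
\[
\frac{W_l^2}{2N}\le\sum_{x,y\in A_l}w_xw_yh(y-x)\le W_l\,\frac{2l+3}{\omega u}.
\]
Combining this with (\ref{eq:wlow}) gives
\[
\frac12\le\sum_l\pi(A_l)\le\frac{4e^2N}{e^\Lambda\,\omega u}\sum_{l\ge0}(2l+3)e^{-l}.
\]
The series is less than $6.6$, so $e^\Lambda\le400N/(\omega u)$. \qed
\end{proof}

The nested codes for Proposition~\ref{prop:shannon} are built on growing sets of coordinates. For $n\le u$, let $x^{(n)}$ be $x$ with all coordinates after the $n$-th set to $0$, and let $\calx_n=\{x^{(n)}:x\in\calx\}$. An \emph{$n$-envelope} is a function $\Theta\ge0$ on $\calx$ with $\Theta(x)=\Theta(x^{(n)})\lambda^{d(x,x^{(n)})}$. It is then an $m$-envelope for $n\le m\le u$, and so is its translate by any point of $\calx_m$. Its \emph{mass} is
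\[
\|\Theta\|=p^u\sum_{x\in\calx}\Theta(x)=p^m\sum_{x\in\calx_m}\Theta(x)\qquad(n\le m\le u).
\]

Let $\zeta=\min(q^2,\epsilon\gamma)/12$ and $\tau_n=e^{-\zeta n/2}$. A \emph{stage of dimension $n$} consists of
\begin{itemize}
\item a nonempty set $A\subseteq\calx_n$;
\item finitely many smooth functions $f_z$ whose sum $F$ is at most $1$, is $\tau_n$-admissible, and is at least $1-\tau_n$ on $A$;
\item an $n$-envelope $\Theta\ge F$.
\end{itemize}
Its \emph{cost} is $M=\|\Theta\|/|A|$. Its \emph{equivocation} is $E=H(X|Z)$, where $X$ is uniform on $A$, and $Z$ equals $z$ with probability $f_z(X)$ and $\bot$ with probability $1-F(X)$.

\begin{lemma}\label{lem:stage}
There is an integer $n_*\ge2$ with the following property. Suppose there is a stage of dimension $n\ge n_*$ with cost $M\le2e^{\epsilon n}$ and equivocation $E$, and let $m\le u$ satisfy $\lfloor\sqrt m\rfloor=n$. Then:
\begin{enumerate}
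\item for every $\sigma\in[e^{-\zeta m},1/m]$ there are an $\epsilon$-differentially private channel and a set $A'$ with $|A'|\ge\sigma(vp)^m/(4M)$ such that, for an input $X'$ uniform on $A'$, the output $Z'$ satisfies $H(X'|Z')\le E+O(m(\tau_n+\sigma))$;
\item there is a stage of dimension $m$ with cost at most $M+e^{-\zeta m}$ and equivocation at most $E+O(m\tau_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $F$ is smooth, $\|\Theta\|\ge p^u\sum_xF(x)\ge\max F\ge1/2$. Also $\|\Theta\|\le Mv^n\le e^{O(n)}$, and hence
\begin{equation}\label{eq:crude}
F(x)\le\Theta(x)\le p^{-n}\|\Theta\|\lambda^{|x|-n}\le e^{O(n)}\lambda^{|x|}.
\end{equation}
We repeatedly use that $n\le\sqrt m$, so that for large $n$ a factor $e^{O(n)}$ is dominated by any fixed exponential in $m$.

(1) Let $r=\lfloor\sigma(vp)^m/\|\Theta\|\rfloor$. By convexity $vp=p+qe^\epsilon\ge e^{q\epsilon}>e^\zeta$, so $1\le r\le(vp)^m$. Draw $z_1,\dots,z_r$ independently and uniformly from $\calx_m$. For $x\in\calx_m$, the sum
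\[
\sum_i\Theta(x-z_i)\,[\,d(x,z_i)\ge\gamma m\,]
\]
has mean at most $r\|\Theta\|/(vp)^m\le\sigma$. By (\ref{eq:crude}) its terms are at most $\kappa=\lambda^{\gamma m/2}$, and $\kappa^{1/3}\le\sigma$. By Bernstein's inequality and Lemma~\ref{lem:isolated}, we can fix the points so that all $v^m$ sums are at most $2\sigma$ and at least half of the indices are isolated. Let $C$ be the set of points with isolated indices, so that $|C|\ge\sigma(vp)^m/(4\|\Theta\|)$. The translates $c+A$ for $c\in C$ are disjoint, because $A$ has diameter at most $n$. Their union $A'$ has the required size.

For $x\in\calx$ let $c(x)$ be a point of $C$ nearest to $x$, and hence to $x^{(m)}$. If $y=x$ or $y\sim x$, then every other $c\in C$ has $d(y^{(m)},c)\ge12\gamma m-1\ge\gamma m$. Since $F(y-c)\le\Theta(y^{(m)}-c)$, this gives
\begin{equation}\label{eq:interf}
\sum_{c\in C,\ c\ne c(x)}F(y-c)\le2\sigma .
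\end{equation}
Let $\tilde F(x)=\sum_{c\in C}F(x-c)$. For $y\sim x$,
\[
1-\tilde F(x)\le1-F(x-c(x))\le e^\epsilon\big(1-F(y-c(x))\big)+\tau_n\le e^\epsilon\big(1-\tilde F(y)+2\sigma\big)+\tau_n .
\]
Lemma~\ref{lem:repair} therefore yields an $\epsilon$-differentially private $\calk$, with outputs $(c,z)$ and $\bot$, such that $\calk((c,z)|x)=f_z(x-c)/(1+\tau')$ and $\tau'=O(\tau_n+\sigma)$.

Write $X'=c+X$, with $c$ and $X$ independent and uniform on $C$ and $A$. Let $J=1$ if $Z'$ is a pair whose first component is this $c$, and $J=0$ otherwise. Then $\Pr[J=0]\le s$, where $s=\tau_n+\tau'$. Given $J=1$ and $Z'=(c,z)$, the distribution of $X$ is its posterior given $Z=z$ in the old stage. Also $\Pr[J=1,Z'\in C\times\{z\}]\le\Pr[Z=z]$. Hence
\[
H(X'|Z')\le H(J)+H(X'|Z',J)\le s\ln(e/s)+E+sm\ln v=E+O(ms),
\]
where the last step uses $s\ge\tau_n$.

(2) Carry out this construction with $\sigma=e^{-\zeta m}$, and let $F_0=1-\calk(\bot|\cdot)\le\tilde F$. Put
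\[
V(x)=\sigma^{-2}\lambda^{d(x,C)},\qquad\chi=\frac V{1+V}.
\]
The function $V$ is a smooth $m$-envelope, and both $\chi=1/(1+1/V)$ and $1-\chi=1/(1+V)$ are smooth. The new stage consists of the set $A'$, the functions $\calk((c,z)|\cdot)$ together with the smooth function $\min(1-F_0,\chi)$, and the envelope $\Theta'=V+\sum_{c\in C}\Theta(\cdot-c)$. The additional function plays the role of an output that names the whole cluster $A'$.

The sum of the new functions is $F'=\min(1,F_0+\chi)\le\Theta'$, and
\[
0\le F'-\chi=\min(1-\chi,F_0)\le e^{O(n)}\sigma .
\]
Indeed, if $\lambda^{d(x,C)}\ge\sigma$ then $1-\chi(x)\le\sigma$, and otherwise $F_0(x)\le e^{O(n)}\sigma+2\sigma$ by (\ref{eq:crude}) and (\ref{eq:interf}). As $1-\chi$ is smooth, $F'$ is $e^{O(n)}\sigma$-admissible, and hence $\tau_m$-admissible. On $A'$ we have $\lambda^{d(x,C)}\ge\lambda^n\ge\sigma$, so $F'\ge\chi\ge1-\tau_m$. Thus we have a stage of dimension $m$.

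Merging the additional output with $\bot$ gives back $\calk$. So the equivocation is at most $H(X'|Z')\le E+O(m\tau_n)$.

It remains to bound the cost. Split the sum that defines $\|V\|$ over $\calx_m$ according to whether $d(x,C)\le qm/2$. Hoeffding's inequality for randomized response on $m$ coordinates gives
\[
\sigma^2\|V\|\le|C|\,e^{-q^2m/2}+(vp)^m\lambda^{qm/2}\le\big(|C|+(vp)^m\big)\sigma^6 .
\]
Since $(vp)^m\le4\|\Theta\||C|/\sigma\le|C|/\sigma^2$, we get $\|V\|\le2\sigma^2|C|\le\sigma|A'|$. Hence $\|\Theta'\|\le(M+\sigma)|A'|$. \qed
\end{proof}

\restate{Proposition~\ref{prop:shannon}}{For every $u$, some $\epsilon$-differentially private $\calk$ has Shannon leakage at least $B-\log_2u-c_3$ bits for some input distribution.}

\begin{proof}
Enlarge $n_*$ so that $\sum_{m\ge n_*}e^{-\zeta m}\le1$. We may assume that $u$ is large. Starting from $u$, apply $m\mapsto\lfloor\sqrt m\rfloor$ until the first value $n_0<n_*^2$ is reached; then $n_0\ge n_*$.

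A stage of dimension $n_0$ is given by $A=\{0\}$, the envelope $\Theta(x)=\lambda^{|x|-n_0}$, and the single function $F=\Theta/(1+\Theta)$. Indeed, $1-F$ is smooth and $F(0)\ge1-\lambda^{n_0}\ge1-\tau_{n_0}$. Its cost is $e^{\epsilon n_0}$ and its equivocation is $0$.

Apply Lemma~\ref{lem:stage}(2) along the sequence of dimensions in increasing order, up to $\lfloor\sqrt u\rfloor$. The cost never exceeds $e^{\epsilon n_0}+1$, which is $O(1)$ and meets the hypothesis of the lemma. The equivocation never exceeds $O\big(\sum_n(n+1)^2\tau_n\big)=O(1)$. Finally, apply Lemma~\ref{lem:stage}(1) with $m=u$ and $\sigma=1/u$. We obtain $\ln|A'|\ge\ln(N/u)-O(1)$ and $H(X'|Z')=O(1)$. Therefore
\[
I(X';Z')=\ln|A'|-H(X'|Z')\ge\ln N-\ln u-O(1).
\]
\qed
\end{proof}

\subsubsection*{Utility.}

It remains to prove Corollary~\ref{cor:utility}.

\begin{proof}
Compose $\calk$ with the best rule for guessing $Y$ from $Z$. The result is an $\epsilon$-differentially private $\calk'$ with at most $r$ outputs. Given $Y=y$, the guess is correct with probability at most $\max_x\calk'(y|x)$. Hence $\calu(Y,Z)\le S(\calk')/r$, and the form of Theorem~\ref{thm:range} proved above gives the upper bound.

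For the converse, take $\calk$ from Proposition~\ref{prop:tight}. Choose $r$ distinct databases that include a centre of every column. Let $X$ be uniform on them, and let $f$ be any query with $r$ answers that is injective on them. Then $Y$ is uniform and $\calu(Y,Z)=S(\calk)/r\ge(1-\beta(r/N))(1-c_1e^{-c_2u})$. \qed
\end{proof}

\end{document}
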